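# Gaussian large deviations in a sector for the zeros of elliptic polynomials with Steinhaus and other singular coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zeros of Gaussian elliptic polynomials obey a large deviation principle at speed $n^2$, which is known to extend to coefficients with a suitable density. We show that the Gaussian rate function also governs some coefficients without a density, provided the deviation is confined to a sector. For Steinhaus coefficients any open quadrant is allowed, and the rate is the complex Gaussian one. In narrow sectors we also treat Ahlfors regular laws which take both signs and have power Fourier decay. Finally, we compute Steinhaus hole probabilities for discs far enough from $0$ and $\infty$. Without a restriction on the deviation, the Gaussian principle fails for Steinhaus coefficients.

## 1 Introduction

Let $\xi_0,\xi_1,\dots$ be independent copies of a random variable $\xi$. We consider the elliptic polynomials and the empirical measure of their zeros,
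$$P_n(z)=\sum_{k=0}^n\xi_k\binom nk^{1/2}z^k,\qquad \mu_n=\frac1n\sum_{i=1}^n\delta_{z_i},$$
for two families of laws.

* **Coefficients on a curve.** Here $\xi=\Gamma(\vartheta)$, where $\Gamma:\mathbb R\to\mathbb C$ is smooth with nowhere vanishing velocity and curvature, and $\vartheta$ has a smooth compactly supported density. The main example is the Steinhaus law, which is uniform on the unit circle.
* **Coefficients in a Cantor set.** Here $\xi=X$ or $\xi=X+iX'$, where $X$ is a real variable which takes both signs and has compact support $K$, and $X'$ is an independent copy. We assume that for some $d,\alpha,C>0$,
$$C^{-1}r^d\le\mathbb P(|X-x|\le r)\le Cr^d\quad(x\in K,\ r\le1),\qquad |\mathbb Ee^{isX}|\le C(1+|s|)^{-\alpha}.\tag{1}$$

We put $E=\mathbb R$ when $\xi=X$ (the real case), and $E=\mathbb C$ otherwise (the complex case).

Let $\omega$ be the uniform probability measure on the Riemann sphere $\mathcal S$, and $[z,z']$ the chordal distance. The measures $\mu_n$ converge to $\omega$ in probability [KZ]. For a probability measure $\mu$ on $\mathcal S$, set
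$$u^\mu(z)=\int\log[z,z']\,d\mu(z')+\text{const},\qquad I(\mu)=-\int u^\mu\,d(\mu+\omega),$$
where the constant is chosen so that $\max u^\mu=0$. Let $I_{\mathbb C}=I$. Let $I_{\mathbb R}$ be equal to $I/2$ on measures invariant under conjugation, and to $\infty$ elsewhere.

Zeitouni and Zelditch [ZZ] proved a large deviation principle with speed $n^2$ and rate function $I_{\mathbb C}$ for complex Gaussian coefficients. Butez [But] obtained $I_{\mathbb R}$ for real Gaussian coefficients. Ghosh and Zeitouni [GZ] treated Kac polynomials with exponential coefficients. Butez and Zeitouni [BZ] then showed that these principles are universal among laws with a density which decays fast enough and is not too small near $0$. Their theorem concerns Kac polynomials, and they note that it extends to the elliptic model. Each of these proofs starts from the joint density of the zeros.

In [But], the factor $1/2$ goes together with the halving of the number of real parameters. One might therefore expect $I/2$ for Steinhaus coefficients, and less for a Cantor set. We show that for deviations confined to a sector, the rate does not depend on the dimension of the law. To our knowledge, these are the first exact rates at speed $n^2$ for coefficients without a density.

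We say that $\mu$ is *confined* to a compact set $B\subset\mathbb C^*$ if $u^\mu=0$ outside $B$. An example is $\omega+\varepsilon\Delta\psi$, for $\psi\le0$ smooth and supported in $B$, and $\varepsilon>0$ small. The *width* of $B$ is
$$\kappa(B)=\sup_{r>0}\frac1{2\pi}\big|\{\theta\in[0,2\pi):re^{i\theta}\in B\}\big|.$$
With $\mathcal B(\mu,\delta)$ denoting a ball for the bounded Lipschitz metric, our goal is the identity
$$\lim_{\delta\to0}\liminf_{n\to\infty}\frac{\log\mathbb P(\mu_n\in\mathcal B(\mu,\delta))}{n^2}=\lim_{\delta\to0}\limsup_{n\to\infty}\frac{\log\mathbb P(\mu_n\in\mathcal B(\mu,\delta))}{n^2}=-I_E(\mu).\tag{2}$$

### Coefficients on a curve

For this family, a compact set $B$ is *admissible* if $\kappa(B)<1/4$ and $B$ lies in the open upper or lower half-plane. For Steinhaus coefficients we also allow all rotations of such sets about $0$, since these preserve the law of the zeros. This includes every compact subset of an open quadrant with vertex $0$.

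**Theorem 1.1 (Large deviations for coefficients on a curve).** *For coefficients on a curve, (2) holds with $E=\mathbb C$ for every $\mu$ confined to an admissible set.*

### Coefficients in a Cantor set

For this family, a compact set $B\subset\mathbb C^*$ is *admissible* if it lies in the union of a sector $\{|\arg z-\theta_0|<\gamma\}$ and its complex conjugate. The direction $\theta_0$ is arbitrary, and $\gamma$ is given by the next theorem. In the real case, $B$ must also be invariant under conjugation.

**Theorem 1.2 (Large deviations for coefficients in a Cantor set).** *For coefficients in a Cantor set, there is $\gamma>0$, depending only on the law of $X$, such that (2) holds for every $\mu$ confined to an admissible set. This is true in both the real and the complex case.*

By the theorem of Erdős and Kahane [Erd, Kah], the Bernoulli convolution $X=\sum_j\pm\lambda^j$ satisfies (1) for almost every $\lambda\in(0,1/2)$. Its dimension $\log2/\log(1/\lambda)$ can be arbitrarily small.

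### Zeros in a fixed region

Confined measures suffice to describe all events which depend on the zeros in an admissible region, up to a fixed level of the rate. For an open set $D$, give the measures of mass at most $1$ on $D$ the vague topology. For Gaussian coefficients, the rate function of $\mu_n|_D$ is $I_D(\nu)=\inf\{I_E(\mu):\mu|_D=\nu\}$.

**Theorem 1.3 (Large deviations in a region).** *For either family, let $D$ be an open set with admissible closure, invariant under conjugation in the real case. There is $\eta>0$ such that, for every Borel set $\mathcal A$,*
$$\limsup_{n\to\infty}\frac1{n^2}\log\mathbb P(\mu_n|_D\in\mathcal A)\le-\min\Big(\inf_{\mathrm{Clo}\,\mathcal A}I_D,\ \eta\Big).$$
*If $\inf_{\mathrm{Int}\,\mathcal A}I_D<\eta$, then also*
$$\liminf_{n\to\infty}\frac1{n^2}\log\mathbb P(\mu_n|_D\in\mathcal A)\ge-\inf_{\mathrm{Int}\,\mathcal A}I_D.$$

### Hole probabilities

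Let $D$ be the image of $\{|z|<r\}$, with $0<r<1$, under a rotation of the sphere. Let $H(t)=-t\log t-(1-t)\log(1-t)$, and let $t_*$ be the root in $(0,1)$ of $H(t)+2t\log r$. Let $D_*$ be the closed spherical cap with the same center as $D$ and with $\omega(D_*)=t_*$.

**Theorem 1.4 (Holes for elliptic polynomials).** *For coefficients on a curve, if $D_*$ is admissible, then*
$$\log\mathbb P(P_n\text{ has no zero in }D)=-n^2\int_0^{t_*}\big(H(t)+2t\log r\big)\,dt+O(n\log n).$$

This is the Gaussian exponent [Zhu]. For Steinhaus coefficients, the assumption says that $D_*$ is a disc in $\mathbb C^*$ seen from the origin under an acute angle.

The method also applies to $F(z)=\sum_k\xi_kz^k/\sqrt{k!}$. For complex Gaussian coefficients, Nishry [Nis], sharpening [ST], showed that a hole of radius $r$ has probability $\exp(-\frac{e^2}4r^4+o(r^4))$. He also showed that for Steinhaus coefficients a large hole centered at $0$ is impossible. Away from the origin we recover the Gaussian constant.

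**Theorem 1.5 (Holes for the Steinhaus entire function).** *Let $\xi$ be Steinhaus and fix $\rho>\sqrt{2e}$. If $|z_0|=\rho r$ and $r\to\infty$, then*
$$\log\mathbb P\big(F\text{ has no zero in }\{|z-z_0|<r\}\big)=-\frac{e^2}4r^4+O(r^2\log r).$$

Some restriction on the deviation is necessary. For Steinhaus coefficients, Parseval's identity gives $\max_{|z|=s}u^{\mu_n}\to0$ deterministically, for every $s>0$. By Hartogs' lemma, any $\mu$ with $u^\mu<0$ on such a circle has infinite rate, although $I(\mu)$ may be arbitrarily small. Some regularity of the law is necessary too: for finitely valued coefficients, every event has probability $0$ or at least $e^{-Cn}$. We do not know whether the width $1/4$ is optimal. Our results do not cover the middle-thirds Cantor law, which has no Fourier decay.

### Outline of the article

The proof has four steps.

1. A deviation forces the projection of the coefficient vector on a subspace $W$ to be exponentially small. When the deviation has small width, the unit vectors of $W$ have small coordinates.
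2. This projection then has a bounded density, even though the coefficients have none. This gives the upper bound.
3. We bound the same density from below near the origin. This gives the lower bound.
4. An envelope construction reduces events in a region to confined measures.

Section 2 fixes the notation, and Section 3 carries out these steps for curves. Only the density estimate of Step 3 changes for Cantor sets, and Section 4 proves it. Section 5 treats holes.

## 2 Definitions and notations

Multiplying $\xi$ by a constant, we assume $|\xi|\le1$. Let $\boldsymbol\xi=(\xi_0,\dots,\xi_n)$ and $\beta=\dim_{\mathbb R}E$, and let $\widehat\xi$ be the characteristic function of $\xi$ on $E$. The constants $C,c>0$ do not depend on $n$, which is always large. Given a subspace $W$ of $E^{n+1}$, we write $\Pi$ for the orthogonal projection on it. The Euclidean norm is $\|\cdot\|$, the canonical basis is $(e_k)$, and $\widehat w(\theta)=\sum_kw_ke^{ik\theta}$.

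**Polynomials.** Let $\phi(z)=\frac12\log(1+|z|^2)$ and $P_a(z)=\sum_ka_k\binom nk^{1/2}z^k$. For a Borel set $S\subset\mathcal S$ and a continuous function $\psi$, put
$$N_S(a)^2=(n+1)\int_S|P_a|^2e^{-2n\phi}d\omega,\qquad\|a\|_\psi^2=(n+1)\int|P_a|^2e^{-2n(\phi+\psi)}d\omega .$$
Then $N_{\mathcal S}(a)=\|a\|$ and $|P_a|e^{-n\phi}\le\|a\|$. A rotation of the sphere acts on $|P_a|e^{-n\phi}$ through a unitary transformation of $a$.

**Potentials.** Let $\mathcal K$ be the set of functions $u^\mu-s$ with $s\in[0,\infty]$. Apart from the constant $-\infty$, these are the nonpositive $\omega$-subharmonic functions, and $\mu_u=\omega+\frac1{2\pi}\Delta u$ recovers the measure. We use the $L^1(\omega)$ topology, with the sets $\{\max u<-s\}$ as neighborhoods of $-\infty$. In the real case we keep only the functions invariant under conjugation.

The following facts are classical [H2, Section 3.2].

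* The space $\mathcal K$ is compact. The map $\mu\mapsto u^\mu$ is continuous, and so is $u\mapsto\mu_u$ away from $-\infty$.
* Convergence in $L^1$ of elements of $\mathcal K$ implies convergence in $W^{1,1}$.
* For continuous $\psi$, the set $\{u\in\mathcal K:u<\psi\}$ is open (Hartogs' lemma).

The random function
$$u_n=\frac1n\log\frac{|P_n|}{\sqrt{n+1}}-\phi$$
belongs to $\mathcal K$, with $\mu_{u_n}=\mu_n$ and $u_n\le u^{\mu_n}$. We define on $\mathcal K$
$$I(u)=2\|u\|_{L^1}+\frac1{2\pi}\int_{\mathbb C}|\nabla u|^2,\qquad I(-\infty)=\infty.$$
This function is lower semicontinuous, and $I(u^\mu)=I(\mu)$ by Green's formula.

For $u\ne-\infty$, let $u^{(\delta)}$ be its spherical convolution with a smooth radial probability kernel of radius $\delta$. Then $u^{(\delta)}\in\mathcal K$ is smooth, is supported within distance $\delta$ of $\operatorname{supp}u$, and tends to $u$. The mean value inequality gives $u\le u^{(\delta)}+C\delta^2$. Convolution does not increase $I$, so $I(u^{(\delta)})\le I(u)$ and $I(u^{(\delta)})\to I(u)$.

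**Lemma 2.1.** *If $v\le u$ in $\mathcal K$, then $I(v)\ge I(u)$. The inequality is strict if $v\ne u$ and $I(u)<\infty$.*

*Proof.* We may assume $v\neq-\infty$. For smooth functions,
$$I(v)-I(u)=2\int(u-v)\,d\mu_u+\frac1{2\pi}\int|\nabla(u-v)|^2 .$$
By smoothing, $I(v)\ge I(u)+\frac1{2\pi}\int|\nabla(u-v)|^2$ in general. If $I(v)=I(u)<\infty$, then $u-v$ is constant, and the definition of $I$ shows that this constant is $0$. ∎

For smooth $\psi\in\mathcal K$, let $G_n$ be the matrix of the Hermitian form $\|\cdot\|_\psi^2$. Its eigenvalues $\lambda_0,\dots,\lambda_n$ are at least $1$. In the real case $G_n$ is real.

**Lemma 2.2.** *We have $n^{-2}\log\det G_n\to I(\psi)$.*

*Proof.* This is a special case of [BB]; we recall the computation. Andréief's identity gives $\det G_n=Z_n(\psi)/Z_n(0)$, where
$$Z_n(\psi)=\int\prod_{0\le i<j\le n}[z_i,z_j]^2\prod_ie^{-2n\psi(z_i)}d\omega(z_i).$$
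By the Laplace principle for Coulomb gases on the sphere [Gar], $n^{-2}\log Z_n(\psi)$ tends to the maximum of $\iint\log[z,z']\,d\nu\,d\nu-2\int\psi\,d\nu$ over probability measures $\nu$. For $\nu=\mu_g$, this functional equals
$$\iint\log[z,z']\,d\omega\,d\omega+I(\psi)-\frac1{2\pi}\int|\nabla(g-\psi)|^2,$$
which is largest at $g=\psi$. ∎

Finally, the widths of shrinking compact neighborhoods of a compact set $B\subset\mathbb C^*$ decrease to $\kappa(B)$, by upper semicontinuity in the radius. Hence every admissible set has an admissible neighborhood.

## 3 Large deviations for coefficients on a curve

We prove Theorem 1.1, and Theorem 1.3 for curves. Only Proposition 3.7 uses the curve. The rest is written for general $E$, so that it also serves in Section 4.

### 3.1 Step 1: The subspace of constraints

**Definition 3.1.** A sequence of subspaces $W\subset E^{n+1}$ is *localized* in a compact set $B$ if, for every neighborhood $B'$ of $B$, there is $c>0$ such that $N_{\mathcal S\setminus B'}(w)\le e^{-cn}\|w\|$ for all $w\in W$ and all large $n$.

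For smooth $\psi\in\mathcal K$ and $\varepsilon>0$, let $W(\psi,\varepsilon)$ be the span of the eigenvectors of $G_n$ with eigenvalue at least $e^{2\varepsilon n}$.

**Lemma 3.2.** *The subspaces $W(\psi,\varepsilon)$ are localized in $\operatorname{supp}\psi$.*

*Proof.* It suffices to treat the complex span, and to bound $|P_w|e^{-n\phi}$ uniformly outside $B'$. Rotate a given point outside $B'$ to the origin. Then $\psi$ vanishes on a disc around $0$ whose radius does not depend on the point. Let $0\le\chi\le1$ be smooth, supported in this disc, and equal to $1$ near $0$.

The weight $2n(\phi+\psi)$ is subharmonic. By Hörmander's theorem [H1, Theorem 4.4.2], there is a function $g$ with $\bar\partial g=\bar\partial\chi$ and
$$\int_{\mathbb C}|g|^2\frac{e^{-2n(\phi+\psi)}}{(1+|z|^2)^2}\le\int_{\mathbb C}|\bar\partial\chi|^2e^{-2n(\phi+\psi)}\le e^{-cn}.$$
The entire function $\chi-g$ is square integrable against $e^{-2n\phi}\omega$, so it is a polynomial $P_a$ of degree at most $n$. We have $\|a\|_\psi\le2$ and, since $\psi\le0$, also $\|a-e_0\|\le e^{-cn}$. The definition of $W$ gives $\|\Pi a\|\le e^{-\varepsilon n}\|a\|_\psi$. For a unit vector $w\in W$ we conclude that
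$$|P_w(0)|=|\langle w,\Pi e_0\rangle|\le e^{-cn}+2e^{-\varepsilon n}.\qquad∎$$

We now translate localization into properties of the coordinates. The correspondence between directions in the plane and frequencies of the coefficients is classical; see for instance [BNS].

**Lemma 3.3.** *Let $W$ be localized in a compact set $B\subset\mathbb C^*$. The following hold uniformly over unit vectors $w\in W$.*

*(a) $\max_k|w_k|^2\le\kappa(B)+o(1)$.*

*(b) If $B$ is disjoint from its complex conjugate, then $\sum_kw_k^2=o(1)$.*

*(c) If $\Theta$ is a closed set of directions whose rays avoid $B$, then $\sup_\Theta|\widehat w|=O(n^{-j})$ for every $j$.*

*Proof.* Let $B'$ be a small compact neighborhood of $B$. Write the scalar product as an integral over $\mathcal S$ and split it in two. For every vector $a$,
$$|\langle w,a\rangle|\le N_{B'}(a)+e^{-cn}\|a\|.\tag{3}$$

For (a), take $a=e_k$. As $|P_a|$ is radial, $N_{B'}(a)^2\le\kappa(B')$.

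For (b), take $a=\bar w$. Since $|P_a(z)|=|P_w(\bar z)|$, the term $N_{B'}(a)$ is exponentially small.

For (c), take $a_k=e^{-ik\theta}$. We must show that $\sum_kp_k^{1/2}e^{ik\tau}$ decays faster than any power of $n$. Here $(p_k)$ is the binomial law with parameters $n$ and $t$, with $t$ in a compact subset of $(0,1)$, and $\tau$ stays away from $2\pi\mathbb Z$.

For $|k-tn|\ge n^{2/3}$, the terms themselves decay faster than any power. For $|k-tn|\le2n^{2/3}$, write $p_k^{1/2}=e^{h(k)}$, with $h$ defined through the Gamma function. Stirling's formula gives $h'=O(n^{-1/3})$, and $h^{(j)}=O(n^{1-j})$ for $j\ge2$. The differences of order $j$ of $(p_k^{1/2})$ are therefore $O(n^{-j/3})$. After $j$ summations by parts, the sum is $O(n^{1-j/3})$. ∎

### 3.2 Step 2: Large deviations upper bound

The next argument is the one Ball used for sections of the cube [Bal]. Rudelson and Vershynin [RV] applied it to projections of variables with bounded densities.

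**Lemma 3.4.** *Let $f\in L^p(E)$ with $0\le f\le1$. Let $W\subset E^{n+1}$ be a subspace whose unit vectors satisfy $\max_k|w_k|^2\le1/p$. Then*
$$\int_W\prod_kf(w_k)\,dw\le C^n,$$
*where $C$ depends only on $\int f^p$. In particular, if $\widehat\xi\in L^p(E)$, then $\Pi\boldsymbol\xi$ has a density on $W$ bounded by $C^n$.*

*Proof.* We use the geometric Brascamp–Lieb inequality [Bal, Bar]. If $Q_k$ are orthogonal projections of a Euclidean space, $\pi_k>0$ and $\sum\pi_kQ_k=\mathrm{Id}$, then for nonnegative functions $f_k$ on their ranges,
$$\int\prod_kf_k(Q_kw)^{\pi_k}\,dw\le\prod_k\Big(\int f_k\Big)^{\pi_k}.$$

Take $\pi_k=\|\Pi e_k\|^2\le1/p$, and discard the indices with $\pi_k=0$. Let $Q_k$ be the projection of $W$ on the line $Ev_k$, where $v_k=\pi_k^{-1/2}\Pi e_k$. Then $\sum\pi_kQ_k=\mathrm{Id}_W$ and $w_k=\pi_k^{1/2}\langle w,v_k\rangle$. With $f_k(sv_k)=f(\pi_k^{1/2}s)^{1/\pi_k}$, our integral is at most
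$$\prod_k\Big(\pi_k^{-\beta/2}\int f^p\Big)^{\pi_k}\le C^n.$$
The characteristic function of $\Pi\boldsymbol\xi$ is $\prod_k\widehat\xi(w_k)$, so the last assertion follows by Fourier inversion. ∎

For coefficients on a curve, stationary phase gives $\widehat\xi(s)=O(|s|^{-1/2})$. Thus $\widehat\xi\in L^p(\mathbb C)$ for every $p>4$, and this is the source of the width $1/4$.

From now on we fix $p$ such that $\widehat\xi\in L^p(E)$ and the admissible sets in use have width less than $1/p$. We call $u\in\mathcal K$ *narrow* if its support is a compact subset of $\mathbb C^*$ of width less than $1/p$.

**Proposition 3.5.** *Let $u$ be narrow and $L<\frac\beta2I(u)$. There is an open set $\mathcal V\subset\mathcal K$, containing every $v\le u$, such that for large $n$*
$$\mathbb P\big(u_n\in\mathcal V\text{ or }u^{\mu_n}\in\mathcal V\big)\le e^{-Ln^2}.\tag{4}$$

*Proof.* For small $\varepsilon$ we can choose $\psi=u^{(\delta)}$ narrow, with $u<\psi+\varepsilon$ and $\frac\beta2I(\psi)>L+5\varepsilon$. Put $\mathcal V=\{v:v<\psi+\varepsilon\}$ and $W=W(\psi,\varepsilon)$.

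On the event in (4) we have $u_n<\psi+\varepsilon$, hence $\|\boldsymbol\xi\|_\psi\le e^{2\varepsilon n}$. So $\Pi\boldsymbol\xi$ lies in an ellipsoid of volume at most
$$C^n\prod_{\lambda_j\ge e^{2\varepsilon n}}\big(e^{2\varepsilon n}\lambda_j^{-1/2}\big)^\beta\le C^ne^{2\beta\varepsilon n(n+1)}(\det G_n)^{-\beta/2}.$$
By Lemmas 3.2, 3.3(a) and 3.4, the density of $\Pi\boldsymbol\xi$ is at most $C^n$. Lemma 2.2 concludes. ∎

Taking $u=u^\mu$ gives the upper bound in (2). This part uses only that $\xi$ is bounded and that $\widehat\xi\in L^p$. For the lower bound, we also need to know that going strictly below a narrow potential is strictly more expensive.

**Corollary 3.6.** *Let $\psi$ be smooth and narrow. Let $\mathcal F\subset\mathcal K$ be a compact set of functions $v\le\psi$, with $\psi\notin\mathcal F$. Then (4) holds for some open $\mathcal V\supset\mathcal F$ and some $L>\frac\beta2I(\psi)$.*

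*Proof.* By compactness, Lemma 2.1 and Proposition 3.5, it suffices to find for each $v\in\mathcal F$ a narrow $u\ne\psi$ with $v\le u\le\psi$.

If $v$ vanishes outside $\operatorname{supp}\psi$, take $u=v$. Otherwise, by upper semicontinuity, $v\le-c$ on an arbitrarily small closed disc in $\mathbb C^*\setminus\operatorname{supp}\psi$. Take $u=\psi-\varepsilon\chi$, where $\varepsilon$ is small and $\chi\ge0$ is a smooth bump in this disc, symmetrized in the real case. ∎

### 3.3 Step 3: Large deviations lower bound

We need the following property of a sequence of subspaces $W$.

**(L)** *For every $\varepsilon>0$ and all large $n$, every Borel set $S\subset\{x\in W:\|x\|\le e^{-\varepsilon n}\}$ satisfies $\mathbb P(\Pi\boldsymbol\xi\in S)\ge e^{-\varepsilon n^2}\operatorname{vol}(S)$.*

On a curve, we obtain it from coefficients which are all close to one point.

**Proposition 3.7.** *Consider coefficients on a curve. Suppose that $\sum_kw_k=o(1)$ and $\sum_kw_k^2=o(1)$, uniformly over unit vectors of $W\subset\mathbb C^{n+1}$. Then $\mathbb P(\Pi\boldsymbol\xi\in S)\ge n^{-Cn}\operatorname{vol}(S)$ for every Borel set $S\subset\{x\in W:\|x\|\le c\}$.*

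*Proof.* After an affine change of parameter, the density of $\vartheta$ is positive at $0$ and $|\Gamma'(0)|=1$. Define $\Psi:\mathbb R^{n+1}\to W$ by $\Psi(t)=\Pi(\Gamma(t_0),\dots,\Gamma(t_n))$, and write
$$\Psi(t)=\Psi(0)+Tt+R(t),\qquad T=D\Psi(0).$$
The first assumption gives $\|\Psi(0)\|=o(1)$. The real adjoint of $T$ is $w\mapsto\operatorname{Re}(\overline{\Gamma'(0)}w)$, so the second assumption gives
$$\|T^*w\|^2=\tfrac12\|w\|^2+\tfrac12\operatorname{Re}\Big(\overline{\Gamma'(0)}^2\sum_kw_k^2\Big)\ge\tfrac14\|w\|^2.$$
Let $Y=\ker T$. Then $T:Y^\perp\to W$ is bijective, and its inverse has norm at most $2$. Moreover $\|DR(t)\|\le C\|t\|_\infty$. We can thus fix a small $\rho>0$, independent of $n$, such that on the ball of radius $2\rho$ the map $R$ is $\frac1{16}$-Lipschitz and the joint density of the parameters is at least $c^n$.

Let $y\in Y$ and $\zeta\in W$ satisfy $\|y\|\le\rho$ and $\|\zeta\|\le\rho/4$. The map
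$$x\mapsto T^{-1}\big(\zeta-\Psi(0)-R(x+y)\big)$$
is a contraction of the closed ball of radius $\rho$ in $Y^\perp$. Hence $x\mapsto\Psi(x+y)$ takes the value $\zeta$ on that ball. This last map is $2$-Lipschitz between spaces of equal dimension, so the preimage of $S$ has volume at least $2^{-n-1}\operatorname{vol}(S)$. Integrating over $y$, in a ball of volume at least $n^{-Cn}$, gives the result. ∎

For Steinhaus coefficients we may first rotate an admissible set into the upper half-plane. Lemma 3.3(b), (c) and Proposition 3.7 then give (L) for all subspaces localized in an admissible set. The next proposition therefore completes the proof of Theorem 1.1.

**Proposition 3.8.** *Suppose that (L) holds for all subspaces localized in an admissible set. Then the lower bound in (2) holds for every $\mu$ confined to an admissible set.*

*Proof.* We may assume $I_E(\mu)<\infty$. For small $\delta$, the function $\psi=(u^\mu)^{(\delta)}$ is close to $u^\mu$, is supported in an admissible set, and satisfies $I(\psi)\le I(\mu)$. So it suffices to prove, for every $\rho>0$,
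$$\liminf_{n\to\infty}\frac1{n^2}\log\mathbb P(\|u_n-\psi\|_{L^1}<\rho)\ge-\frac\beta2I(\psi).\tag{5}$$

Take $W=W(\psi,\varepsilon)$ and $S=\{x\in W:\|x\|_\psi\le1\}$. This ellipsoid lies in the ball of radius $e^{-\varepsilon n}$, and its volume is at least $n^{-Cn}(\det G_n)^{-\beta/2}$.

If $\Pi\boldsymbol\xi\in S$, then $\|\boldsymbol\xi\|_\psi^2\le1+(n+1)e^{2\varepsilon n}$. The mean value inequality on discs of radius $1/n$ gives $|P_a|e^{-n(\phi+\psi)}\le Cn\|a\|_\psi$. Hence $u_n\le\psi+2\varepsilon$ on this event. By (L) and Lemma 2.2,
$$\mathbb P(u_n\le\psi+2\varepsilon)\ge\exp\Big(-n^2\big(\tfrac\beta2I(\psi)+\varepsilon+o(1)\big)\Big).\tag{6}$$

The compact sets $\mathcal F_\varepsilon=\{v\in\mathcal K:v\le\psi+2\varepsilon,\ \|v-\psi\|_{L^1}\ge\rho\}$ decrease to $\mathcal F_0$ as $\varepsilon\to0$. Apply Corollary 3.6 to $\mathcal F_0$ to get $\mathcal V$ and $L$. For small $\varepsilon$ we have $\mathcal F_\varepsilon\subset\mathcal V$ and $\frac\beta2I(\psi)+\varepsilon<L$. Then $\mathbb P(u_n\in\mathcal F_\varepsilon)$ is negligible compared with (6). Letting $\varepsilon\to0$ gives (5). ∎

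### 3.4 Step 4: Restriction to a region

**Lemma 3.9.** *Let $D$ be open and let $B$ be a compact neighborhood of its closure. There is $\eta_0>0$ with the following property. For every $v\in\mathcal K$ with $\|v\|_{L^1}\le\eta_0$, there is $u\in\mathcal K$ supported in $B$, with $u\ge v$ everywhere and $u=v$ on $D$.*

*Proof.* The function $v\mathbf 1_D$ is upper semicontinuous. Let $u$ be its largest $\omega$-subharmonic minorant. Then $u\ge v$, with equality on $D$. In the real case $u$ is automatically invariant under conjugation.

Take a point outside $B$ and rotate it to the origin. A disc $\{|z|\le\delta\}$ then avoids $D$, with $\delta$ depending only on $D$ and $B$. In polar coordinates,
$$\int_{\delta/2}^\delta\operatorname*{ess\,sup}_{|z|=s}|v|\,ds\le C_\delta\|v\|_{W^{1,1}}.$$
The right side is small if $\eta_0$ is small. So for some $s\in(\delta/2,\delta)$ we have $v\ge-\phi$ almost everywhere on the circle $|z|=s$. By upper semicontinuity this holds on the whole circle.

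The function equal to $\max(u,-\phi)$ for $|z|<s$ and to $u$ elsewhere is therefore another $\omega$-subharmonic minorant. By maximality, $u(0)\ge-\phi(0)=0$. ∎

*Proof of Theorem 1.3.* Choose $B$ admissible in Lemma 3.9. Corollary 3.6 with $\psi=0$ gives $L>0$ such that $\mathbb P(\|u^{\mu_n}\|_{L^1}\ge\eta_0)\le e^{-Ln^2}$. Set $\eta=\min(L,\eta_0)$.

For the upper bound, consider the compact set of $v=u^\mu\in\mathcal K$ with $\|v\|_{L^1}\le\eta_0$ and $\mu|_D\in\mathrm{Clo}\,\mathcal A$. For each such $v$, Lemma 3.9 gives a narrow $u\ge v$ with $\mu_u|_D=\mu|_D$. Thus $\frac\beta2I(u)\ge\inf_{\mathrm{Clo}\,\mathcal A}I_D$. Finitely many of the open sets given by Proposition 3.5 cover this compact set, and the bound follows.

For the lower bound, let $\mu|_D\in\mathrm{Int}\,\mathcal A$ and $I_E(\mu)<\eta$. Then $\|u^\mu\|_{L^1}\le I(\mu)/2<\eta_0$. Lemmas 3.9 and 2.1 give a measure $\mu'$ confined to $B$, with $\mu'|_D=\mu|_D$ and $I_E(\mu')\le I_E(\mu)$. We apply Proposition 3.8 to $\mu'$. ∎

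## 4 Large deviations for coefficients in a Cantor set

Here $\widehat\xi\in L^p(E)$ for $p>1/\alpha$, and admissible sets have width at most $2\gamma/\pi$. If $\gamma<\alpha$, Section 3 therefore proves Theorems 1.2 and 1.3 as soon as (L) is available.

**Proposition 4.1.** *Let $\xi=X$ be as in the introduction, and let $\gamma>0$ be small enough in terms of its law. Let $\theta_0\in\mathbb R$. Suppose that, uniformly over unit vectors $w$ of $W\subset\mathbb R^{n+1}$:*

* *$\max_kw_k^2\le\gamma$;*
* *$\widehat w(\theta)=O(n^{-j})$ for every $j$, uniformly for $\theta$ at distance at least $\gamma$ from $\pm\theta_0$ modulo $2\pi$.*

*Then (L) holds.*

In the real case, Lemma 3.3 gives these assumptions for subspaces localized in an admissible set. In the complex case, we identify $w$ with the real sequence of length $2n+2$ obtained by writing $\operatorname{Im}w$ after $\operatorname{Re}w$. This sequence satisfies the same assumptions, so both cases reduce to Proposition 4.1.

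The inverse function theorem is no longer available, and we split the coefficients in two groups instead. A sparse group produces a smooth density. The remaining coefficients move the maximum of this density to the origin.

### 4.1 Step 1: Approximation by sinusoids

By (1), there is $c_1\in(0,1/4)$ such that every $x\in K$ has, for every $r\le1$, a point of $K$ at distance between $4c_1r$ and $r$. Decreasing $c_1$, we may also assume that $\min K\le-2c_1$ and $\max K\ge2c_1$. Put $\tau=c_1^2/24$.

Extend vectors by zero to $\mathbb Z$, and cut $\mathbb Z$ into blocks $\{lq,\dots,lq+q-1\}$. Let $A$ be the set of $k\in\{0,\dots,n\}$ congruent to $0$ or $1$ modulo $q$, and let $A'=\{0,\dots,n\}\setminus A$. Define
$$(\mathcal Dw)_k=w_{k+1}-2\cos(\theta_0)w_k+w_{k-1}.$$
We call the solutions of $\mathcal D\sigma=0$ *sinusoids*. They form a space of dimension two. Given $w$, let $\sigma$ be the sequence which, on each block, is the sinusoid agreeing with $w$ at the first two indices.

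**Lemma 4.2.** *If $q$ is large in terms of $\tau$, and $\gamma$ is then small enough, every $w\in W$ satisfies*
$$\|w-\sigma\|_1+\sum_{\rm blocks}\max_{\rm block}|\sigma|\le\tau\|w\|_1,\qquad\|w\|\le C_q\|w\mathbf 1_A\|.\tag{7}$$
*The choices do not depend on $\theta_0$.*

*Proof.* Let $\chi_\pm$ be rescaled copies of a fixed smooth bump, equal to $1$ within distance $\gamma$ of $\pm\theta_0$ and supported within distance $2\gamma$. Let $Q_\pm$ be the corresponding Fourier multipliers. We use Carlson's inequality
$$\|y\|_1\le C\big(\|\widehat y\|_{L^2}+\|\widehat y\|_{L^2}^{1/2}\|\widehat y\,'\|_{L^2}^{1/2}\big).$$
It shows that the kernels of $Q_\pm$ have $\ell^1$ norm at most $C$. Since the symbol of $\mathcal D$ vanishes at $\pm\theta_0$, those of $\mathcal DQ_\pm$ have $\ell^1$ norm at most $C\gamma$. Now write
$$w=Q_+w+(1-Q_+)Q_-w+(1-Q_+)(1-Q_-)w.$$
By the assumption on $\widehat w$ and the same inequality, the last term has $\ell^1$ norm $o(\|w\|)$. Hence $\|\mathcal Dw\|_s\le C\gamma\|w\|_s$ for $s=1,2$. Solving the recurrence in each block gives
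$$\|w-\sigma\|_s\le C_q\gamma\|w\|_s.$$
As $\|\sigma\|\le C_q\|w\mathbf 1_A\|$, the second inequality of (7) follows.

Every sinusoid satisfies $\sigma_k=2\cos(j\theta_0)\sigma_{k+j}-\sigma_{k+2j}$. Average over the $j\neq0$ for which $k+2j$ stays in the block. This gives $\max_{\rm block}|\sigma|\le\frac Cq\sum_{\rm block}|\sigma|$, and the first inequality of (7) follows. ∎

We now fix $q$. By (7), $\|w\mathbf 1_A\|_1\le2\tau\|w\|_1$, and so $\|w\|_1\le2\|w\mathbf 1_{A'}\|_1$. The Hahn–Banach theorem then gives, for any vector $x$ and $\rho>0$:
$$\big(|\langle x,w\rangle|\le\rho\|w\|_1\ \text{ for all }w\in W\big)\ \Longrightarrow\ \big(\Pi x=\Pi b\ \text{ for some }b\in\mathbb R^{A'},\ \|b\|_\infty\le2\rho\big).\tag{8}$$

### 4.2 Step 2: Solving the constraints in the Cantor set

We round a real solution one scale at a time. This is in the spirit of arguments on sums of Cantor sets, as in [FW]. The rounding at each scale uses the linear algebra of Beck and Fiala [BF].

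**Lemma 4.3.** *If $x\in W$ satisfies $|\langle x,w\rangle|\le\frac{c_1}2\|w\|_1$ for all $w\in W$, then $x=\Pi a$ for some $a\in K^{A'}$.*

*Proof.* Let $r_j=c_1^j$. Say that a real number $b$ is *$j$-good* if $K$ meets both $[b-2r_j,b-c_1r_j]$ and $[b+c_1r_j,b+2r_j]$. We construct by induction a vector $b\in\mathbb R^{A'}$ with $j$-good coordinates and $\Pi b=x$. For $j=0$ it is given by (8), since all points of $[-c_1,c_1]$ are $0$-good.

Suppose that $b$ is given at level $j$. Each $y\in K$ has a point of $K$ at distance between $4c_1r_{j+1}$ and $r_{j+1}$. Every number within $c_1r_{j+1}$ of their midpoint is $(j+1)$-good. Apply this to the two points of $K$ which make $b_k$ good. We obtain such midpoints $m_k^-\le b_k\le m_k^+$, with $m_k^+-m_k^-\le6r_j$.

In a given block, consider the vectors $b'\in\prod_k[m_k^-,m_k^+]$ for which $b'-b$ is orthogonal to all sinusoids. They form a nonempty polytope, cut out of a box by at most two equations. At a vertex, all but at most two coordinates are endpoints. Move these two to endpoints as well.

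Doing this in every block gives $m\in\prod_k\{m_k^-,m_k^+\}$ such that, for all $w\in W$,
$$|\langle b-m,w\rangle|\le6r_j\|w-\sigma\|_1+12r_j\sum_{\rm blocks}\max_{\rm block}|\sigma|\le12\tau r_j\|w\|_1.$$
By (8), $\Pi(b-m)=\Pi e$ for some $e\in\mathbb R^{A'}$ with $\|e\|_\infty\le24\tau r_j=c_1r_{j+1}$. The vector $m+e$ has $(j+1)$-good coordinates and projects to $x$. This completes the induction.

Any limit point of these vectors lies in $K^{A'}$ and projects to $x$. ∎

### 4.3 Step 3: Smoothness of the density

**Lemma 4.4.** *The vector $Z=\Pi(\boldsymbol\xi\mathbf 1_A)$ has a continuous density $f$ on $W$. Let $x_*$ be a point where $f$ is maximal. For every $\varepsilon>0$ and all large $n$, we have $f\ge C^{-n}$ on the ball of center $x_*$ and radius $2e^{-\varepsilon n}$.*

*Proof.* We first show that every $w\in W$ has many large coordinates in $A$. The Fourier transform of $w\mathbf 1_A$ is a combination of the $q$ translates $\widehat w(\theta+2\pi l/q)$. If $\gamma\le1/q$, it is therefore $o(\|w\|)$ on some fixed arc $\Theta$. Turán's lemma [Naz] states that $\|y\|_1\le C_{M,\Theta}\sup_\Theta|\widehat y|$ for every sequence $y$ with at most $M$ nonzero terms.

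Apply it to the $M$ largest terms of $w\mathbf 1_A$. If $h$ is the modulus of the next largest term, we get
$$\|w\mathbf 1_A\|_1\le C_{M,\Theta}\big(nh+o(\|w\|)\big).$$
By (7), for each fixed $M$ and large $n$, at least $M$ indices $k\in A$ satisfy $|w_k|\ge\|w\|/n^2$. For a fixed integer $j\ge0$, take $M\ge2j/\alpha$. Then (1) gives
$$\|w\|^j\prod_{k\in A}|\widehat\xi(w_k)|\le n^{2j}C^n\prod_{k\in A}(1+|w_k|)^{-\alpha/2}.$$

By (7), the map $w\mapsto w\mathbf 1_A$ is injective on $W$, with inverse of norm at most $C_q$. The unit vectors of its image have squared coordinates at most $C_q^2\gamma$, which we may assume to be at most $\alpha/4$. Lemma 3.4, applied to this image with $p=4/\alpha$, shows that the right side above has integral at most $C_2^n$ for large $n$. The constant $C_2$ does not depend on $j$.

By Fourier inversion, $f$ exists and its directional derivatives of order $j$ are bounded by $C_2^n$. The vector $Z$ lies in a ball of radius $\sqrt{n+1}$, whose volume is at most $C^n$. After increasing $C_2$, we thus have $\|f\|_\infty\ge C_2^{-n}$.

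Finally, we apply along lines the Landau–Kolmogorov inequality $\|g'\|_\infty\le C(j)\|g\|_\infty^{1-1/j}\|g^{(j)}\|_\infty^{1/j}$. It gives
$$\|\nabla f\|_\infty\le C(j)\,C_2^{2n/j}\|f\|_\infty.$$
If $j$ is large enough that $C_2^{2/j}<e^{\varepsilon}$, then $f\ge\frac12\|f\|_\infty$ on the required ball. ∎

### 4.4 Step 4: Proof of Proposition 4.1

The point $x_*$ lies in the support of $Z$. Hence, for all $w\in W$,
$$|\langle x_*,w\rangle|\le\|w\mathbf 1_A\|_1\le2\tau\|w\|_1 .$$
By Lemma 4.3, $-x_*=\Pi a$ for some $a\in K^{A'}$.

The vector $Z'=\Pi(\boldsymbol\xi\mathbf 1_{A'})$ is independent of $Z$. It lies within $e^{-\varepsilon n}$ of $-x_*$ as soon as $|\xi_k-a_k|\le e^{-\varepsilon n}/n$ for all $k\in A'$. By (1), this has probability at least $e^{-(d\varepsilon+o(1))n^2}$.

By Lemma 4.4, the density of $\Pi\boldsymbol\xi=Z+Z'$ is therefore at least $e^{-(d\varepsilon+o(1))n^2}$ on the ball of center $0$ and radius $e^{-\varepsilon n}$. Replacing $\varepsilon$ by $\varepsilon/(d+1)$ gives (L). ∎

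This completes the proofs of Theorems 1.2 and 1.3.

## 5 Hole probabilities

We follow the Gaussian strategy of [ST, Nis]: a dominant constant term for the lower bound, and the joint law of equally spaced values for the upper bound. Proposition 3.7 and Lemma 3.4 take the place of the Gaussian density.

### 5.1 Proof of Theorem 1.4

For Steinhaus coefficients, first rotate $D_*$ into the upper half-plane. Let $U$ be the unitary map associated with a rotation of the sphere taking $D$ to $\{|z|<r\}$, and put $b=U\boldsymbol\xi$. We must estimate the probability that $P_b$ has no zero in $\{|z|<r\}$.

Let $s_j=\binom nj^{1/2}r^j$, and let $J$ be the integral in the theorem. By Stirling's formula, $s_j\ge n^{-C}$ for $j\le t_*n$. For any fixed $t>t_*$, we have $s_j\le e^{-cn}$ for $j\ge tn$. Moreover,
$$\sum_j\log^+s_j^2=n^2J+O(n\log n).\tag{9}$$
The span of the $e_j$ with $j\le tn$ is localized in the cap of center $0$ and mass $t$. Indeed, the monomials are orthogonal on the complement of any centered cap, and their norms there are tails of Beta distributions.

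**Lower bound.** Choose $t>t_*$ so that the cap of mass $t$ concentric with $D$ is admissible. Lemma 3.3 and Proposition 3.7 apply to $W=U^{-1}\operatorname{span}\{e_j:j\le tn\}$. By (9), the event
$$n^{-2}\le|b_0|\le2n^{-2},\qquad|b_j|\le n^{-4}\min(1,s_j^{-1})\quad(1\le j\le tn)$$
has probability at least $n^{-Cn}e^{-n^2J}$. Since $\|b\|\le\sqrt{n+1}$, the terms with $j>tn$ are exponentially small on the disc. So on this event the constant term of $P_b$ dominates all the others together, and there is no zero.

**Upper bound.** Put $m=\lfloor t_*n\rfloor$ and $z_l=rn^{-1/m}e^{2\pi il/m}$ for $0\le l<m$. Then
$$P_b(z_l)=\sum_{j=0}^{m-1}e^{2\pi ijl/m}\langle b,f_j\rangle,\qquad f_j=\sum_{k\equiv j\bmod m}s_kn^{-k/m}e_k.$$
The vectors $f_j$ are orthogonal, and $\|f_j\|\ge s_j/n\ge n^{-C}$. For every $t>t_*$, their coordinates beyond $tn$ are exponentially small. Hence $U^{-1}\operatorname{span}\{f_j\}$ is localized in $D_*$.

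The discrete Fourier transform above expands volumes. By Lemmas 3.3(a) and 3.4, the vector $(P_b(z_l))_l$ therefore has a density on $\mathbb C^m$ bounded by
$$C^n\prod_j\|f_j\|^{-2}\le n^{Cn}e^{-n^2J}.\tag{10}$$

Suppose that $g=P_b$ has no zero in the disc. The function $\sum_l\log|g(ze^{2\pi il/m})|$ is then a harmonic function of $(z/r)^m$ in the unit disc. It is at most $Cn^2$ everywhere, and at most $Cn\log n$ at the center. Harnack's inequality at the point $1/n$ gives $\prod_l|g(z_l)|\le M$, where $M=n^{Cn}$.

Also $|g(z_l)|\le C^n$ for each $l$. The set of vectors satisfying these inequalities has volume at most
$$M^{2-1/n}\Big(\int_{|y|\le C^n}|y|^{-2+1/n}\,d^2y\Big)^m\le n^{Cn}.$$
Multiplying by (10) gives the upper bound. ∎

### 5.2 Proof of Theorem 1.5

By rotation invariance, take $z_0=i\rho r$. For $a\in\ell^2(\mathbb N)$, we now set
$$F_a(z)=\sum_ka_k\frac{z^k}{\sqrt{k!}},\qquad N_S(a)^2=\frac1\pi\int_S|F_a|^2e^{-|z|^2}d^2z .$$
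Then $N_{\mathbb C}(a)=\|a\|$, and the formula $F_{Ua}(z)=e^{-z\bar z_0-|z_0|^2/2}F_a(z+z_0)$ defines a unitary map $U$.

Let $n=\lceil\Lambda r^2\rceil$, with $\Lambda$ large in terms of $\rho$, and put $b=U(\xi_0,\dots,\xi_n,0,\dots)$. Then
$$g(z):=e^{-z\bar z_0-|z_0|^2/2}F(z+z_0)=F_b(z)+R(z),$$
where $R$ is independent of $b$, and $|R|\le e^{-r^2}$ for $|z|\le r$.

We repeat Section 5.1 with $s_j=r^j/\sqrt{j!}$ and $m=\lfloor er^2\rfloor$. Relation (9) becomes
$$\sum_j\log^+s_j^2=\frac{e^2}4r^4+O(r^2\log r).$$
Fix $e<t<t'<\rho^2/2$. The two subspaces to consider are the images under $U^{-1}$ of $\operatorname{span}\{e_j:j\le tr^2\}$ and of $\operatorname{span}\{f_j:j<m\}$.

Let $B'$ be the closed disc of center $z_0$ and radius $\sqrt{t'}\,r$. It lies in the upper half-plane, and its width is $\pi^{-1}\arcsin(\sqrt{t'}/\rho)<1/4$. By the tail bounds for Gamma distributions, the unit vectors $w$ of both subspaces satisfy $N_{\mathbb C\setminus B'}(w)\le e^{-cn}$. So (3) holds.

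For $\Lambda$ large, vectors $a$ supported beyond the index $n$ satisfy $N_{B'}(a)\le e^{-cn}\|a\|$. By (3), truncation at $n$ maps each of the two subspaces onto a subspace of $\mathbb C^{n+1}$, isometrically up to an exponentially small error.

For the unit vectors of these truncated subspaces, the proof of Lemma 3.3 gives
$$\max_k|w_k|^2\le\kappa(B')+o(1),\qquad\sum_kw_k^2=o(1),\qquad\sum_kw_k=o(1).$$
For the last estimate, the binomial law is replaced by the Poisson law of mean $|z|^2$, with $z\in B'$. This mean lies between $cn$ and $n/2$, and the same bounds on the differences hold.

Proposition 3.7 and Lemma 3.4 therefore apply as before. In the lower bound, $R$ is negligible compared with $|b_0|$. In the upper bound, conditioning on $R$ only translates the vector $(g(z_l))_l$, which leaves the density bound (10) unchanged. We still have $|g|\le C^n$ on the disc and $|g(0)|\le n$, so the Harnack argument applies too. This proves the theorem. ∎
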